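# The optimal oracle exponent for strongly monotone equilibrium problems with hidden quasimonotone terms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study generalized equilibrium problems on a bounded closed convex subset of a real Hilbert space. The bifunction satisfies the Blum–Oettli conditions, and the operator is the sum of a strongly monotone mapping and $k$ quasimonotone mappings, all Lipschitz continuous. No common solution or Minty solution is assumed. We give a randomized algorithm which evaluates only the resolvent and the sum, and which finds an $\varepsilon$-solution with $O(\varepsilon^{1-k}\log^5(1/\varepsilon))$ evaluations in expectation. Apart from scaling, the constant depends only on $k$ and the condition number, and not on the dimension. It is very large, and arithmetic between evaluations is not counted. For $k\ge2$ and condition number at least $4k^2$, every randomized algorithm needs order $\varepsilon^{1-k}$ evaluations in the worst case. This order is attained without logarithms when the $k$ terms are pseudomonotone and Lipschitz on the whole space and can be evaluated separately.

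**Keywords:** generalized equilibrium problem; quasimonotone mapping; pseudomonotone mapping; oracle complexity; topological degree

**Mathematics Subject Classification:** 47H05, 47H11, 47J20, 47J25, 68Q25

## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We consider bifunctions $\Theta:C\times C\to\mathbf R$ with the following properties for all $u,v,w\in C$:

(H1) $\Theta(u,u)=0$;

(H2) $\Theta(u,v)+\Theta(v,u)\le0$;

(H3) $\limsup_{t\downarrow0}\Theta((1-t)u+tw,v)\le\Theta(u,v)$;

(H4) $\Theta(u,\cdot)$ is convex and lower semicontinuous.

**Lemma 1.1** ([2, 3]). *Assume (H1)–(H4) and let $\lambda>0$. For each $z\in H$ there is exactly one $u=T^\Theta_\lambda z\in C$ with*
$$\Theta(u,v)+\lambda^{-1}\langle v-u,u-z\rangle\ge0,\quad\forall v\in C.$$
*The resolvent $T^\Theta_\lambda$ is firmly nonexpansive.*

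Given $\Phi:C\to H$ and $\varepsilon\ge0$, we call $u\in C$ an *$\varepsilon$-solution* of the generalized equilibrium problem if
$$\Theta(u,v)+\langle\Phi u,v-u\rangle\ge-\varepsilon\|v-u\|,\quad\forall v\in C.\tag{1.1}$$
The set of exact solutions ($\varepsilon=0$) is denoted by $\Omega$. The case $\Theta=0$ is the variational inequality problem. The systems of Ceng and Yao [4] are problems of the form (1.1) on $C\times C$.

Ceng, Zhu and Yin [1] treat such a system together with a pseudomonotone variational inequality and a fixed-point problem, and select a solution by means of a strongly monotone operator. Their strong convergence theorems assume that the separate problems have a common solution. When the problems compete, it is natural to add their operators instead. However, addition destroys pseudomonotonicity, even if the other term is strongly monotone.

Addition also destroys the *Minty condition*, which for $\Theta=0$ asks for $u\in C$ with $\langle\Phi v,v-u\rangle\ge0$ for all $v\in C$. This condition underlies the extensions of Korpelevich's method [5] by Solodov and Svaiter [6] and by Dang and Lan [7], and the recent ellipsoid methods [8, 9]. The method of [10] for sums assumes it for the sum. Diakonikolas [11] obtains dimension-free bounds for mappings whose expansion is controlled by the accuracy or by the displacement.

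Without such structure one faces Brouwer's problem, whose cost is exponential in the dimension [12]. On a grid of side $n$ in a fixed dimension $d\ge2$, it takes order $n^{d-1}$ queries, both deterministically [13] and with randomization [14].

In this paper we determine what generalized monotonicity is worth after addition. Let $C$ have diameter at most $D$, and suppose that
$$\Phi=F+A_1+\dots+A_k,\tag{1.2}$$
where $F$ is $\eta$-strongly monotone, the $A_i$ are quasimonotone on $C$, and the Lipschitz constants add up to at most $L$. We prove that, for $\varepsilon\le\eta D/2$, an $\varepsilon$-solution can be found with an expected number of at most
$$K(k,L/\eta)\,(\eta D/\varepsilon)^{k-1}\log^5(\eta D/\varepsilon)\tag{1.3}$$
evaluations of $\Phi$ and of the resolvent. The decomposition (1.2) only has to exist, since the algorithm never sees it. For $k\ge2$ and $L/\eta\ge4k^2$, the exponent $k-1$ cannot be lowered. In this sense each quasimonotone term costs exactly one dimension of Brouwer's problem, whatever the dimension of $H$.

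The proof has three parts. First, the approximate solutions have the covering numbers of a $k$-dimensional set. Second, outside a singular part of dimension $k-1$, monotonicity can fail locally only along $k$ nearly constant directions, and a bounded number of mistakes suffices to learn substitutes for them. Third, a bisection by topological degree is run on the learned model, and its changes of course are charged to the singular part.

Several tools have known origins. Lemma 2.1 integrates the first-order condition for quasimonotone maps in [15]. Repeated covering by smaller balls comes from the dimension theory of attractors [16, 17]. Bisection by degree or parity appears in [13, 18], the counting of mistakes in online learning [19], and random radii in metric decompositions [20].

Section 2 collects the tools. Section 3 contains the algorithm and the upper and lower bounds. Section 4 gives examples, including systems of generalized equilibria.

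## 2. Preliminaries

We write $B(x,r)$ for the open ball. A mapping $A:C\to H$ is called

(a) $\eta$-strongly monotone if $\langle Av-Au,v-u\rangle\ge\eta\|v-u\|^2$;

(b) pseudomonotone if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$;

(c) quasimonotone if $\langle Au,v-u\rangle>0$ implies $\langle Av,v-u\rangle\ge0$,

in each case for all $u,v\in C$. Let $\Pi$ be the orthogonal projection onto the closed linear span of $C-C$.

**Lemma 2.1.** *Let $A:C\to H$ be quasimonotone and $L$-Lipschitz. For $u,v\in C$ and $d=v-u$,*
$$\|\Pi Au\|\,\langle Av-Au,d\rangle\ge-2L\|d\|\,|\langle Au,d\rangle|-3L^2\|d\|^3.\tag{2.1}$$
*If $A$ is pseudomonotone and $L$-Lipschitz on $H$, then*
$$\langle Av-Au,d\rangle\ge-2L\|d\|\,|\langle a,d\rangle|,\tag{2.2}$$
*where $a=Au/\|Au\|$, or $a=0$ if $Au=0$.*

*Proof.* We may assume $d\ne0$. Let $C'\subset C$ be a polytope containing $u,v$, and let $V=\operatorname{span}(C'-C')$. By enlarging $C'$ we can make $\|P_VAu\|$ arbitrarily close to $\|\Pi Au\|$, so it suffices to prove (2.1) with $P_V$ in place of $\Pi$. By continuity we may assume that $u,v$ lie in the relative interior of $C'$.

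Let $g=d/n$ with $n$ large, and let $w=u+lg$ with $0\le l<n$. Suppose that $P_VAw\ne0$. Put $a=P_VAw/\|P_VAw\|$, $t=\langle a,g\rangle$ and $g'=g-ta$. For small $s>0$ we have $w+g'+sa\in C'$ and $\langle Aw,g'+sa\rangle>0$. Applying quasimonotonicity and letting $s\downarrow0$ gives $\langle A(w+g')-Aw,g'\rangle\ge0$. Therefore
$$\langle A(w+g)-Aw,g\rangle\ge\langle A(w+g)-Aw,ta\rangle+\langle A(w+g)-A(w+g'),g'\rangle\ge-2L|t|\|g\|.\tag{2.3}$$
It follows that
$$\|P_VAw\|\langle A(w+g)-Aw,g\rangle\ge-2L\|g\||\langle Aw,g\rangle|,$$
and this also holds if $P_VAw=0$. Since $\|Aw-Au\|\le L\|d\|$, we obtain
$$\|P_VAu\|\langle A(w+g)-Aw,g\rangle\ge-2L\|g\||\langle Au,g\rangle|-3L^2\|d\|\|g\|^2.$$
Summing over $l$ and multiplying by $n$ proves (2.1).

For (2.2), take $w=u$, $g=d$ and the stated $a$. Then $\langle Au,g'\rangle=0$, so pseudomonotonicity gives (2.3) directly. □

**Lemma 2.2.** *Let $\beta>0$ and $n\ge1/\beta$. If $e_1,\dots,e_n$ are unit vectors with $|\langle e_l,e_{l'}\rangle|\le2\beta$ for $l\ne l'$, then*
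$$\frac1n\sum_l|\langle b,e_l\rangle|\le\sqrt{3\beta}\,\|b\|,\quad\forall b\in H.$$

*Proof.* For every choice of signs, $\|\sum_l\pm e_l\|^2\le n+2\beta n^2\le3\beta n^2$. □

Next, let $\mathcal N$ be a finite collection of pairs $(O_\nu,t_\nu)$, where $O_\nu\subsetneq H$ is open and $t_\nu\in H$. A point $y$ is *excluded* if it lies in some $O_\nu$. It is a *conflict* if
$$y\in\operatorname{conv}\{t_\nu:y\in O_\nu\}.$$
Suppose that there is no conflict. Then the continuous field
$$\Psi(y)=\sum_\nu\operatorname{dist}(y,H\setminus O_\nu)\,(y-t_\nu)$$
vanishes exactly at the points which are not excluded. For a bounded open set $W$ whose boundary is excluded, define
$$\operatorname{ind}W=\deg(\Psi|_V,W\cap V,0).$$
Here $\deg$ is the Brouwer degree, and $V\ne\{0\}$ is a finite-dimensional subspace containing all $t_\nu$.

**Lemma 2.3.** *The index does not depend on $V$, and it has the following properties.*

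*(i) If $\operatorname{ind}W\ne0$, then $W\cap V$ contains a point which is not excluded.*

*(ii) If $W_1,\dots,W_n$ are disjoint open subsets of $W$ and all points of $\overline W\setminus\bigcup W_l$ are excluded, then $\operatorname{ind}W=\sum_l\operatorname{ind}W_l$.*

*(iii) If another conflict-free collection contains every pair of $\mathcal N$ whose set meets $\partial W$, then it gives $W$ the same index.*

*(iv) If $W$ is a ball with center $t_\nu$ and $\partial W\subset O_\nu$, then $\operatorname{ind}W=1$.*

*Proof.* We use the standard properties of the degree [21, Chapter 1]. On $\partial W$, the field $\Psi$ is a positive multiple of $I-\pi$, where $\pi$ is continuous with values in the span of the $t_\nu$. The reduction property therefore gives independence of $V$. Statements (i) and (ii) are the solution and additivity properties.

In (iii), a convex combination of the two fields at $y\in\partial W$ is a nontrivial nonnegative combination of vectors $y-t_\nu$, taken over pairs of the second collection with $y\in O_\nu$. It is nonzero because $y$ is not a conflict, so homotopy invariance applies. The same argument joins $\Psi$ to $y\mapsto y-t_\nu$ and proves (iv). □

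A *discrete Brouwer function* on $G=\{0,\dots,n\}^k$ is a map $f:G\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_k\}$ such that $z+f(z)\in G$ for all $z$, and $\|f(z)-f(z')\|_\infty\le1$ whenever $\|z-z'\|_\infty\le1$. Here the $\mathbf e_i$ are the coordinate vectors.

**Lemma 2.4** ([14, Theorem 2.2]). *For each $k\ge2$ there is $c_k>0$ such that, for all large $n$, every randomized algorithm for finding a zero of a discrete Brouwer function makes at least $c_kn^{k-1}$ queries in expectation on some input.*

## 3. Main results

The following conditions are in force in this section.

(1) $C$ has diameter at most $D$, where $0<D<\infty$, and $\Theta$ satisfies (H1)–(H4).

(2) $\Phi$ has the form (1.2) with $k\ge1$, where $F:C\to H$ is $\eta$-strongly monotone and each $A_i:C\to H$ is quasimonotone.

(3) The Lipschitz constants of $F,A_1,\dots,A_k$ add up to at most $L$, and $L\ge\eta>0$.

The *condition number* is $\kappa=L/\eta$. The letter $K$ denotes constants which depend only on $k$ and $\kappa$ and may change from line to line. Put
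$$\sigma=\frac1{k\kappa},\quad\Lambda=\frac{200}\sigma,\quad\beta=10^{-9}\sigma^4,\quad N=\Big\lceil\frac k\beta\Big\rceil,\quad\lambda=\frac{\beta^2}{4L},\quad\alpha=\frac{\lambda\eta}8.$$
Let $q=1-2\alpha$ and $\gamma=1-\alpha$, and let $p$ be the least integer with $\gamma^p\le\alpha/24$. Define
$$J=T^\Theta_\lambda,\qquad T=(I-\lambda\Phi)J:H\to H.$$
An *evaluation* is the computation of one value of $T$, that is, one resolvent and one value of $\Phi$. The mapping $T$ is $(1+\lambda L)$-Lipschitz, and its range has diameter at most $2D$. By Lemma 1.1, the point $u=Jz$ satisfies
$$\Theta(u,v)+\langle\Phi u,v-u\rangle\ge\lambda^{-1}\langle z-Tz,v-u\rangle,\quad\forall v\in C.\tag{3.1}$$
Thus it suffices to find $z$ with $\|z-Tz\|\le\lambda\varepsilon$.

Let $E$ be a finite list of unit vectors. A *witness* for $(x,r,E)$ is a point $y$ with
$$\|y-x\|<r,\qquad|\langle e,y-x\rangle|<\beta r\quad(e\in E),\qquad\|Ty-Tx\|>qr.\tag{3.2}$$
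Its *direction* is $(y-x)/\|y-x\|$. The algorithm acts as if there were no witnesses until it finds one. Points which fail the middle condition are handled by the implication
$$\|y-x\|<r,\quad\pm\langle e,y-x\rangle\ge\beta r\quad\Longrightarrow\quad\|y-(x\pm\beta re)\|<\sqrt{1-\beta^2}\,r\le\gamma r.\tag{3.3}$$

Put $r_j=3D2^{-j}$, and let $m$ be the least positive integer with $\eta r_m\le\varepsilon$. The algorithm maintains the following objects.

**Cells.** A cell $P$ of level $j$ has a center $c_P$ and a ball $B_P=B(c_P,r_j)$. The only cell of level $0$ is the *root*, with center $c_0=Tx_0$ for an arbitrary $x_0$. Every other cell has a parent at the preceding level. Cells are never deleted. The *family* of $P$ consists of $P$ and its descendants.

**Trees.** An *opened* cell $P$ of level $j$ carries a tree of depth $p$ with top node $(c_P,r_j)$. Each inner node $\nu=(x,r)$ has a list $E_\nu$ of unit vectors, and its children are
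$$(Tx,\gamma r)\qquad\text{and}\qquad(x\pm\beta re,\gamma r),\quad e\in E_\nu.$$
We evaluate $t_\nu=Tx$ at every node. For an inner node, put
$$O_\nu=\{y\in B_P\cap B(x,r):|\langle e,y-x\rangle|<\beta r\ (e\in E_\nu),\ \|y-Tx\|>qr\}.$$
For a leaf with $\|x-Tx\|>3r$, put $O_\nu=B_P\cap B(x,r)$. Any other leaf has $O_\nu=\emptyset$, and is called a *survivor* if $B(x,r)$ meets $B_P$. The collection $\mathcal N$ consists of the pairs $(O_\nu,t_\nu)$ of all current nodes and the *exterior pair* $(\{y:\|y-c_0\|>2D\},c_0)$.

**Lists.** Step 2 below makes *repairs*. Each repair is hosted by one cell and records one direction. The *guide* of $P$ is the cell of smallest level, among $P$ and its ancestors, whose family has so far hosted at most $N$ repairs. The *shared list* of $P$ consists of the directions of those repairs, and is empty if $P$ has no guide. The list $E_\nu$ is the union of the shared list of its cell and a *private list*, which is initially empty.

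**Walls.** To *activate* a cell $Q$ of level $j<m$, draw $\rho_Q$ uniformly from $\{r_j,r_j+r_m,\dots,2r_j-r_m\}$, independently of the past, and put $U_Q=B(c_Q,\rho_Q)$. The sphere $\partial U_Q$ is a *wall* from then on. The points on no wall are divided into *atoms* according to which balls $U_Q$ contain them. When indices are defined, an active cell $Q$ is *charged* if $U_Q$ contains an atom of nonzero index.

**Algorithm 3.1. Initial step:** *Create and activate the root.*

**Iterations:**

*Step 1 (growth). Repeat the following operations until none applies.*

- *Open each unopened cell whose center is within $2r_j$ of a wall, where $j$ is its level.*
- *Add all missing nodes to the trees of the opened cells.*
- *If a cell $P$ of level $j$ has a survivor $(x,r)$ with $x$ at distance at least $r_{j+1}/2$ from all centers of level $j+1$, create a cell of level $j+1$ with center $x$ and parent $P$.*

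*As soon as a cell of level $m$ is created, with center $z$, output $Jz$ and stop.*

*Step 2 (repair). If $\mathcal N$ has no conflict, go to Step 3. Otherwise take a conflict $y$ and evaluate $Ty$. Choose an inner node $\nu=(x,r)$ such that $y\in O_\nu$ and $y$ is a witness for $(x,r,E_\nu)$. Record its direction as a repair hosted by the cell of $\nu$, and add the direction to the private list of $\nu$. Discard the tree, with its private lists, of every opened cell whose shared list has changed. Return to Step 1, where these trees are grown again.*

*Step 3 (bisection). Let $j$ be the largest level of a charged cell. Choose a charged cell $Q$ of level $j$, called a source, keeping the most recent source of level $j$ if it is charged. Take an atom $W\subset U_Q$ of nonzero index and a point $y\in W$ which is not excluded. Activate an inactive cell of level $j+1$ whose ball contains $y$, and return to Step 1.*

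All choices other than the radii follow a fixed rule. Finding conflicts, indices and the point $y$ in Step 3 are finite-dimensional problems in the span of the stored vectors, and they require no evaluations.

The mappings $b_i=\Pi A_iJ$ are used only in the analysis. They are $L$-Lipschitz on $H$. We call a pair $(x,y)$ *expansive* if $\|Ty-Tx\|>q\|y-x\|$. Its direction is again $(y-x)/\|y-x\|$.

**Lemma 3.2.** *Let $(x,y)$ be expansive, $h=y-x$ and $d=Jy-Jx$. Then $\|h-d\|\le\beta\|h\|$, and there is an index $i$, called a type of the pair, with*
$$\langle b_i(y)-b_i(x),d\rangle<-\tfrac12\sigma L\|d\|^2.\tag{3.4}$$
*If also $x,y\in B(w,4s)$ and $\|b_i(w)\|\ge\Lambda Ls$, then*
$$|\langle b_i(w),h\rangle|\ge\tfrac\sigma{10}\|b_i(w)\|\|h\|.\tag{3.5}$$

*Proof.* From $q\|h\|<(1+\lambda L)\|d\|$ and $q\ge1-\lambda L$ we get $\|d\|>(1-2\lambda L)\|h\|$. Firm nonexpansiveness gives
$$\|h-d\|^2\le\|h\|^2-\|d\|^2\le4\lambda L\|h\|^2=\beta^2\|h\|^2.$$
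If (3.4) failed for all $i$, then $\langle\Phi Jy-\Phi Jx,d\rangle\ge\frac\eta2\|d\|^2$. This would give
$$\|Ty-Tx\|^2\le(1-\lambda\eta+\lambda^2L^2)\|d\|^2\le(1-4\alpha)\|h\|^2\le q^2\|h\|^2,$$
a contradiction.

Under the additional assumptions, $\|d\|<8s$. By (2.1) and (3.4),
$$\tfrac\sigma2\|b_i(x)\|\|d\|\le2|\langle b_i(x),d\rangle|+24Ls\|d\|.$$
Since $\|b_i(x)-b_i(w)\|\le4Ls$, the same inequality holds with $w$ in place of $x$ and $34$ in place of $24$. Hence the unit vector $e=b_i(w)/\|b_i(w)\|$ satisfies
$$|\langle e,d\rangle|\ge(\sigma/4-17/\Lambda)\|d\|\ge\sigma\|d\|/8.$$
Now (3.5) follows from $\|h-d\|\le\beta\|h\|$. □

A witness for $(x,r,E)$ forms an expansive pair with $x$ and satisfies $\|y-x\|\ge r/2$. Its direction therefore has inner product at most $2\beta$, in absolute value, with each member of $E$. The next lemma limits the number of such directions.

**Lemma 3.3.** *In neither of the following situations can there be $N$ expansive pairs $(x_l,y_l)$ whose directions have pairwise inner products at most $2\beta$ in absolute value:*

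*(a) all the points lie in $B(w,4s)$, where $\min_i\|b_i(w)\|\ge\Lambda Ls$;*

*(b) all $x_l$ equal one point $x$, and $r/2\le\|y_l-x\|<r$ for some $r>0$ and all $l$.*

*Proof.* Suppose otherwise, and keep $n\ge1/\beta$ pairs of one type $i$. In case (a), inequality (3.5) and Lemma 2.2 give $\sigma/10\le\sqrt{3\beta}$, which is false. The same argument settles (b) if $\|b_i(x)\|\ge\Lambda Lr$.

It remains to treat (b) when $b=b_i(x)$ has norm less than $\Lambda Lr$. Put $d_l=Jy_l-Jx$ and $g_l=b_i(y_l)-b$. Then $\|g_l\|\le Lr$ and $\|d_l\|\ge r/3$, so (3.4) gives $-\langle g_l,d_l\rangle>\sigma Lr^2/18$. By quasimonotonicity, the numbers
$$\langle b+g_l,d_{l'}-d_l\rangle\qquad\text{and}\qquad\langle b+g_{l'},d_l-d_{l'}\rangle$$
are not both positive. Thus, for all $l,l'$,
$$\sigma Lr^2/18<|\langle b,d_l\rangle|+|\langle b,d_{l'}\rangle|+|\langle g_l,d_{l'}\rangle|+|\langle g_{l'},d_l\rangle|.$$
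Lemmas 2.2 and 3.2 show that $n^{-1}\sum_l|\langle g,d_l\rangle|\le2\sqrt\beta\,r\|g\|$ for every $g\in H$. Averaging over $l,l'$ therefore yields
$$\sigma/18<4\sqrt\beta(\Lambda+1)\le804\sqrt\beta/\sigma.$$
This contradicts the choice of $\beta$. □

Write $Z(\delta)=\{y\in H:\|y-Ty\|\le\delta\}$.

**Lemma 3.4.** *Let $r>0$, let $n\ge0$ be an integer, and let $Y$ be the intersection of $Z(\alpha r)$ with a ball of radius $2^nr$. Then $Y$ is covered by $K2^{nk}$ balls of radius $r$. The part of $Y$ on which $\min_i\|b_i\|<4\Lambda Lr$ is covered by $K2^{n(k-1)}$ such balls.*

*Proof.* Fix $x$ and $s>r$. Starting from $E=\emptyset$, add the direction of a witness for $(x,s,E)$ as long as one exists. By Lemma 3.3(b), this stops with $|E|<N$. A point $y\in Z(\alpha r)\cap B(x,s)$ then either satisfies $\|y-Tx\|\le\alpha r+qs<\gamma s$, or lies in one of the balls $B(x\pm\beta se,\gamma s)$ by (3.3). Hence $2N+1$ balls of radius $\gamma s$ cover $Z(\alpha r)\cap B(x,s)$. Iteration gives the following fact.

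(∗) If $s\ge r$, then the part of $Z(\alpha r)$ in a ball of radius $17\Lambda s/\sigma$ is covered by $K$ balls of radius $s$.

For $y\in Y$, let $s_i(y)$ be the largest $s\in\{r,2r,\dots,2^nr\}$ with $\|b_i(y)\|\ge\Lambda Ls$, or $r$ if there is none. Let $Y'$ be the set of points with one fixed pattern $(s_1,\dots,s_k)$. After renumbering the summands, we may write
$$s_0:=2^nr\ge s_1\ge\dots\ge s_k\ge s_{k+1}:=r.$$
We claim that, for $0\le j\le k$, the part of $Y'$ in a ball of radius $s_j$ is covered by $K(s_j/s_{j+1})^j$ balls of radius $s_{j+1}$.

We may assume that $s_j>s_{j+1}$ and that this part contains a point $w$. Then $\|b_i(w)\|\ge\Lambda Ls_j$ for $i\le j$, while $\|b_i\|<2\Lambda Ls_{j+1}$ on $Y'$ for $i>j$. Cut the part into $(2s_j/s_{j+1})^j$ pieces, on each of which the functionals $\langle b_i(w),\cdot\rangle/\|b_i(w)\|$, $i\le j$, vary by at most $s_{j+1}$. For $x,y$ in the same piece there are three cases.

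- If $(x,y)$ is not expansive, then $\|y-x\|\le q\|y-x\|+2\alpha r$, so $\|y-x\|\le r$.
- If it has a type $i\le j$, then (3.5) gives $\|y-x\|\le10s_{j+1}/\sigma$.
- If it has a type $i>j$, then (3.4) gives $\|y-x\|\le2\|Jy-Jx\|\le16\Lambda s_{j+1}/\sigma$.

The claim now follows from (∗). Applying it for $j=0,\dots,k$, we cover $Y'$ by
$$K\prod_{j=0}^k(s_j/s_{j+1})^j=K\prod_{i=1}^k(s_i/r)$$
balls of radius $r$. The sum of the last product over all patterns is at most $2^{(n+1)k}$. If $\min_i\|b_i\|<4\Lambda Lr$, then some $s_i\le2r$, and the sum over these patterns is at most $3k\,2^{(n+1)(k-1)}$. □

Call a cell $P$ of level $j$ *regular* if $\min_i\|b_i(c_P)\|\ge\Lambda Lr_j$, and *singular* otherwise. Say that a repair *concerns* $P$ if it is hosted by $P$, or is one of the first $N+1$ repairs hosted by the family of $P$.

**Lemma 3.5.** *The following statements hold throughout a run.*

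*(i) For each integer $n\ge0$, a ball of radius $2^nr_j$ contains at most $K2^{nk}$ centers of level $j$. There are at most $K2^{jk}$ cells of level $j$, and at most $K2^{j(k-1)}$ of them are singular.*

*(ii) The children of a regular cell are regular, and its family hosts fewer than $N$ repairs.*

*(iii) A repair which changes or discards a pair $(O_\nu,t_\nu)$ of a cell $P$ concerns $P$ or an ancestor of $P$.*

*(iv) At most $Km$ repairs concern a given cell. Its trees and the repairs which it hosts use at most $Km$ evaluations in total.*

*Proof.* A child of a cell of level $j$ has its center within $2r_j$ of the center of its parent. Thus, if $P$ has level $j$ and $P'$ is a member of its family of level $l$, then
$$B(c_{P'},2r_l)\subset B(c_P,4r_j).\tag{3.6}$$
Centers of level $j\ge1$ are at least $r_j/2$ apart and satisfy
$$\|c_P-Tc_P\|\le3\gamma^pr_{j-1}\le\alpha r_j/4.\tag{3.7}$$
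All centers lie in $B(c_0,4r_0)$. Lemma 3.4 with $r=r_j/4$ now proves (i).

Let $P$ be regular of level $j$. At the center of a child, $\|b_i\|\ge(\Lambda-2)Lr_j\ge\Lambda Lr_{j+1}$ for all $i$, so the child is regular. Suppose that the family of $P$ hosts $N$ repairs. At each of the first $N$, the guide of the host is $P$ or an ancestor of $P$. The shared list therefore contains the directions of all earlier repairs in this family. By (3.6), the corresponding expansive pairs lie in $B(c_P,4r_j)$. This contradicts Lemma 3.3(a) and proves (ii).

A private list in $P$ grows only at a repair hosted by $P$. The shared list of $P$ changes only at a repair in the family of its current guide, and this is one of the first $N+1$ repairs of that family. A cell without a guide never acquires one. This proves (iii), and it shows that the tree of $P$ is discarded at most $(N+1)m$ times.

Shared lists have at most $N$ entries, and private lists have fewer than $N$ by Lemma 3.3(b). So a node has at most $4N+1$ children. Each version of a tree therefore has at most $K$ nodes and undergoes at most $K$ repairs. This proves (iv). □

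**Lemma 3.6.** *For every choice of the radii, Algorithm 3.1 is well defined and stops with an $\varepsilon$-solution.*

*Proof.* Let $y$ be a conflict. If $\|Ty-t_\nu\|<\|y-t_\nu\|$ for all $\nu$ with $y\in O_\nu$, then $\langle y-Ty,y-t_\nu\rangle>0$ for all these $\nu$. This is impossible, because $y$ is a convex combination of these $t_\nu$. Hence $\|Ty-t_\nu\|\ge\|y-t_\nu\|$ for some such $\nu$. This cannot be the exterior pair, since $\|Ty-c_0\|\le2D$. It cannot be a leaf, where $\|Ty-t_\nu\|<2r<\|y-t_\nu\|$. So $\nu$ is an inner node and $y$ is a witness, as Step 2 requires.

Suppose that Step 1 has been completed. Let $P$ be an opened cell of level $l$, and let $y\in B_P$ not be excluded. By (3.3) and the definition of $O_\nu$, whenever $y$ lies in the ball of an inner node, it lies in the ball of one of its children. So it lies in the ball of a leaf $(x,\gamma^pr_l)$, which must be a survivor. Some center of level $l+1$ is within $r_{l+1}/2$ of $x$. Hence $y$ lies in the ball of a cell of level $l+1$.

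Every point which is not excluded lies in the ball of the root. If such a point were on a wall, all cells containing it would be opened, and a cell of level $m$ would exist. Thus all walls are excluded when Step 3 begins, and the indices of the bounded atoms are defined. The root is charged by Lemma 2.3(iv) and (ii).

Let $j,Q,W$ be as in Step 3. The point $y$ exists by Lemma 2.3(i). Any cell of level $l\le j$ containing $y$ has its center within $2r_l$ of $\partial U_Q$, so it is opened. Hence $y$ lies in the ball of a cell $Q'$ of level $j+1$, and $j+1<m$. If $Q'$ were active, then $W\subset U_{Q'}$, contrary to the maximality of $j$. So Step 3 can be carried out.

By Lemma 3.5, there are only finitely many cells, nodes, repairs and activations, so the algorithm stops. By (3.7), the final center $z$ satisfies $\|z-Tz\|\le\alpha r_m/4\le\lambda\varepsilon$, and (3.1) applies. □

A repair can change indices and so undo earlier bisections. The next lemma shows that the resulting work is bounded in terms of the singular cells.

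**Lemma 3.7.** *In every run, at most $Km^22^{j(k-1)}$ cells of level $j$ are activated.*

*Proof.* A cell activated at level $j+1$ has its center within $3r_j$ of the center of a source of level $j$. By Lemma 3.5(i), it suffices to prove the stated bound for the number of distinct sources of level $j$.

Call a cell *marked* if it is the root or the child of a singular cell. Call a repair *major* if it concerns a marked cell of level at most $j$. By Lemma 3.5(i), there are at most $Km2^{j(k-1)}$ such cells. By Lemma 3.5(iv), there are at most $Km^22^{j(k-1)}$ major repairs.

At most $K2^{j(k-1)}$ cells of level $j$ have their center within $6r_j$ of the center of a singular cell of level $j$. Set these aside, together with the last source chosen at level $j$. Let $Q$ be any remaining source of level $j$. Consider the time interval from the last choice of $Q$ to the next choice of a source of level $j$. These intervals are disjoint for different $Q$, so it suffices to show that each contains a major repair.

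At the start of the interval, $U_Q$ contains an atom $W$ of nonzero index. At its end, $Q$ is not charged, since otherwise it would be chosen again. If no pair $(O_\nu,t_\nu)$ with $O_\nu\cap\partial W\ne\emptyset$ had been changed or discarded, Lemma 2.3(iii) and (ii) would give an atom of nonzero index inside $W$ at the end. So some repair in the interval changes or discards a pair of a cell $P$ whose ball meets $\overline{U_Q}$. By Lemma 3.5(iii), this repair concerns a cell $P'$ which is $P$ or an ancestor of $P$.

If $P'$ is marked and has level at most $j$, the repair is major. If $P'$ has level at most $j$ and is not marked, then its parent is regular. If $P'$ has level greater than $j$, then by (3.6) its ancestor of level $j$ has its center within $6r_j$ of $c_Q$, and is therefore regular.

In the last two cases, let $P^*$ be the regular ancestor of $P'$ of smallest level. It is marked and has level at most $j$. The repair is hosted by the family of $P^*$, which hosts fewer than $N$ repairs in all. Hence it concerns $P^*$ and is major. □

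**Theorem 3.8.** *Assume (1)–(3), let $0<\varepsilon\le\eta D/2$, and put $M=\eta D/\varepsilon$. Algorithm 3.1 always returns an $\varepsilon$-solution $u_\varepsilon$. Its expected number of evaluations is at most*
$$KM^{k-1}\log^5M,$$
*and it never uses more than $KM^k\log M$ evaluations. Here $K$ depends only on $k$ and $\kappa$. Moreover, $\Omega\ne\emptyset$, and $\operatorname{dist}(u_\varepsilon,\Omega)\to0$ as $\varepsilon\to0$, whatever the random choices.*

*Proof.* Correctness is Lemma 3.6. Since $2^m\le6M$, the bound for every run follows from Lemma 3.5(i) and (iv).

For the expectation, consider the activation of a cell $Q$ of level $j$. We bound the number of cells of level $l$, created at any time, whose centers are within $2r_l$ of $\partial U_Q$. If $l\le j$, there are at most $K$ of them, by Lemma 3.5(i).

Let $j<l\le m$. Before $\rho_Q$ is drawn, use Lemma 3.4 to cover $Z(\alpha r_l/4)\cap B(c_Q,4r_j)$ by $K2^{(l-j)k}$ balls of radius $r_l/4$. These balls contain all the centers in question, and each contains at most one. A ball with center $w$ can contribute only if
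$$\big|\,\|w-c_Q\|-\rho_Q\,\big|\le3r_l.$$
This event has conditional probability at most $7\cdot2^{j-l}$.

Thus the number of cells which this wall can ever cause to be opened is bounded by a function of $j$, $c_Q$ and $\rho_Q$ whose conditional expectation is at most
$$K\Big(m+\sum_{l=j}^m2^{(l-j)(k-1)}\Big)\le Km\,2^{(m-j)(k-1)}.\tag{3.8}$$
Since Lemma 3.7 holds in every run, the expected number of opened cells is at most
$$\sum_{j<m}Km^22^{j(k-1)}\cdot m\,2^{(m-j)(k-1)}\le Km^42^{m(k-1)}.$$
Each costs at most $Km$ evaluations, which gives the stated bound.

Finally, let $z_n$ be the final centers of runs with $\varepsilon_n\to0$. Then $\|z_n-Tz_n\|\to0$, and $\{z_n\}$ is bounded because $T$ has bounded range. By Lemma 3.4 it is totally bounded. Its cluster points are fixed points of $T$, which $J$ maps into $\Omega$ by (3.1). The last assertions follow. □

**Corollary 3.9.** *There is one randomized algorithm, given only $\varepsilon$ and access to $\Phi$ and to the resolvents $T^\Theta_\lambda$, $\lambda>0$, with the following property. On each fixed problem satisfying (1)–(3), it finds an $\varepsilon$-solution with $O(\varepsilon^{1-k}\log^5(1/\varepsilon))$ expected evaluations as $\varepsilon\to0$.*

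*Proof.* Enumerate the quadruples $(k,1/\eta,L,D)$ of positive integers. Run a copy of Algorithm 3.1 for each, giving the $n$th copy one of every $2^n$ evaluations. Abandon a copy if one of its steps cannot be carried out. A copy makes only finitely many steps between evaluations. Every output is correct, since (3.1) and (3.7) do not depend on the validity of the parameters. Some fixed copy has valid parameters, and Theorem 3.8 applies to it. □

With more information, no learning is needed.

**Theorem 3.10.** *In the setting of Theorem 3.8, suppose that each $A_i$ is pseudomonotone and $L$-Lipschitz on $H$, and that an evaluation at $x$ also returns $A_1Jx,\dots,A_kJx$. Start the private list of each inner node $(x,r)$ with the normalizations of the nonzero vectors $A_iJx$. Then Algorithm 3.1 returns an $\varepsilon$-solution with at most $KM^{k-1}$ expected evaluations if $k\ge2$, and at most $K\log^2M$ if $k=1$.*

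*Proof.* Suppose that $y$ is a witness at a node $(x,r)$, and let $i$ be a type of $(x,y)$. By (2.2) and (3.4), $A_iJx\ne0$, and its normalization $a$ satisfies $|\langle a,d\rangle|>\sigma\|d\|/4$, where $d=Jy-Jx$. As in Lemma 3.2,
$$|\langle a,y-x\rangle|\ge\sigma\|y-x\|/10>\beta r.$$
This contradicts (3.2).

Hence no repair occurs, and each opened cell costs at most $K$ evaluations. Lemma 3.5(i) and the proof of Lemma 3.6 remain valid. A charged cell stays charged by Lemma 2.3, so each level has at most one source and at most $K$ active cells. Summing the left side of (3.8) over $j<m$ gives the result. □

**Theorem 3.11.** *Let $k\ge2$, $H=\mathbf R^k$, $C=[0,1]^k$, $\Theta=0$, $\eta=1$ and $L=4k^2$. There is $c>0$, depending only on $k$, such that the following holds for all small $\varepsilon$. Every randomized algorithm which returns an $\varepsilon$-solution of each problem satisfying (1)–(3) with these data needs at least $c\,\varepsilon^{1-k}$ expected evaluations on one of them. This remains true if the $A_i$ are pseudomonotone and $L$-Lipschitz on $H$ and each evaluation returns all summands.*

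*Proof.* Let $n=\lfloor1/(2\sqrt k\,\varepsilon)\rfloor$. Let $f$ be a discrete Brouwer function on $\{0,\dots,n\}^k$, with piecewise multilinear interpolation $\tilde f$. The mapping $g(x)=n^{-1}\tilde f(nP_Cx)$ is $2\sqrt k$-Lipschitz, and $P_Cx+g(x)\in C$. Put
$$Fx=x-(2,\dots,2),\qquad A_ix=\big(2-(P_Cx+g(x))_i\big)\mathbf e_i.$$
Each $A_i$ is a positive function times a fixed vector, so it is pseudomonotone on $H$. The Lipschitz constants add up to at most $1+k(1+2\sqrt k)\le4k^2$, and $\Phi=-g$ on $C$. An evaluation can be simulated by $2^k$ queries to $f$.

If $u$ is an $\varepsilon$-solution, taking $v=u+g(u)$ in (1.1) gives $\|g(u)\|\le\varepsilon$. On the vertices of a unit grid cube, $f$ never takes two opposite nonzero values. If it has no zero among them, then $\|\tilde f\|_1=1$ on the cube. At the corresponding points of $C$ we would then have $\|g\|\ge1/(n\sqrt k)>\varepsilon$. Thus a cube containing $nu$ has a zero of $f$ as a vertex, and $2^k$ further queries find it. Lemma 2.4 completes the proof. □

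**Remark 3.12.** These results compare with earlier work as follows.

(i) In [1], the pseudomonotone and monotone problems must share a solution, and no rate is given. Here the operators are added, and solvability is a conclusion. On the other hand, we require Lipschitz continuity and a bounded set, and we do not treat the fixed-point constraint of [1].

(ii) The solution guarantees in [6–10] rest on Minty-type conditions for the whole operator. Example 4.2 shows that the Minty condition can fail already for $k=1$.

(iii) The exponent in [13] is the dimension of the space minus one. In (1.3) the dimension is replaced by the number of quasimonotone terms, although the algorithm is given neither these terms nor a finite-dimensional reduction.

## 4. Examples

**Example 4.1.** Let $C$ be bounded, and let $\Theta_1,\Theta_2$ satisfy (H1)–(H4). Let $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$ be such that each $I-\mu_iB_i$ is $\delta$-Lipschitz with $\delta<1$. This holds with $\delta=5/6$ in the example of [1]. Let $G_1,G_2:C\to H$ be Lipschitz and quasimonotone, and let $\omega_1,\omega_2:C\times C\to[0,\infty)$ be Lipschitz. We seek $(u^*,v^*)\in C\times C$ such that, for all $u,v\in C$,
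$$\begin{cases}\Theta_1(u^*,u)+\big\langle B_1v^*+\omega_1(u^*,v^*)G_1u^*+\mu_1^{-1}(u^*-v^*),\,u-u^*\big\rangle\ge0,\\[2pt]\Theta_2(v^*,v)+\big\langle B_2u^*+\omega_2(u^*,v^*)G_2v^*+\mu_2^{-1}(v^*-u^*),\,v-v^*\big\rangle\ge0.\end{cases}\tag{4.1}$$
For $G_1=G_2=0$ this is the system studied in [1, 4]. Multiplying the inequalities by $\mu_1,\mu_2$ and adding them gives an equivalent problem (1.1) on $C\times C$, with
$$F(u,v)=\big(u-(I-\mu_1B_1)v,\ v-(I-\mu_2B_2)u\big),$$
$$A_1(u,v)=\big(\mu_1\omega_1(u,v)G_1u,\,0\big),\qquad A_2(u,v)=\big(0,\,\mu_2\omega_2(u,v)G_2v\big).$$
Here $F$ is $(1-\delta)$-strongly monotone, and $A_1,A_2$ are Lipschitz and quasimonotone. By Theorem 3.8, the system is solvable, and an $\varepsilon$-solution costs $O(\varepsilon^{-1}\log^5(1/\varepsilon))$ expected evaluations. If $G_2=0$, the cost is $O(\log^5(1/\varepsilon))$.

**Example 4.2.** Let $C$ be the closed unit ball of an infinite-dimensional space, let $\Theta=0$, and let $\|e\|=1$. Put
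$$Fx=x-\tfrac54e,\qquad A_1x=4(1-\|x\|)x.$$
Conditions (1)–(3) hold with $k=1$. Every solution is a positive multiple of $e$, and $\Phi(te)=(5t-4t^2-\frac54)e$ for $0\le t\le1$. The solutions are therefore the three points $te$ with $t=(5\pm\sqrt5)/8$ and $t=1$.

A point satisfying the Minty condition would be one of these. Testing with $v=e$ rules out the first two, and testing with $v=e/2$ rules out the third. Moreover,
$$\langle\Phi v-\Phi(v/2),v/2\rangle=-\tfrac14$$
for every unit vector $v$. So $\Phi$ is not monotone along any nonzero subspace, and removing a fixed finite set of directions cannot restore monotonicity.

## 5. Conclusions

On a bounded closed convex set, a Lipschitz strongly monotone equilibrium problem perturbed by $k$ Lipschitz quasimonotone terms can be solved to accuracy $\varepsilon$ with $\varepsilon^{1-k}$ expected evaluations, up to logarithms and a dimension-free constant. Only the sum of the terms and the resolvent are evaluated. For $k\ge2$ and condition number at least $4k^2$, this exponent is optimal.

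The result concerns information rather than running time. The constant given by the proof is exponential in a power of $k\kappa$, and we have not bounded the arithmetic in Steps 2 and 3. With fixed radii, our analysis gives only the deterministic exponent $k$. We leave open whether a deterministic method using only the sum attains the exponent $k-1$.
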